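# The Worst-Case Size of Conic Formulations for Distributionally Robust Second Order Dominance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the moment ambiguity set of a distributionally robust second order dominance constraint is restricted to $N$ scenarios, duality turns the constraint into $O(N^2)$ linear inequalities. We determine when this order is unavoidable for the set of admissible outcome vectors. Let the constraint have a positive tolerance. With one moment condition, $2N+1$ linear inequalities always suffice. With two, namely the mean and variance of a scalar factor, there are scenario sets (containing exponentially close points) for which every exact formulation by linear, second order, semidefinite, exponential and power cones has total dimension at least $N^2/64$. With three mean conditions, a quadratic bound holds for every nonnegative tolerance and for uniform grids on one fixed support set. In that case it extends to linear and second order cone formulations with error at most $N^{-23}$. Finally, linear formulations may need $N^{2-o(1)}$ inequalities in programs with only $N^{o(1)}$ decision variables and moment conditions.

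**Key words.** Second order dominance, distributionally robust optimization, moment conditions, extended formulations, semidefinite lifts

## 1 Introduction

The subject of this paper is the stochastic program

$$\begin{array}{ll}\min\limits_{x\in X} & f(x)\\ \text{s.t.} & \sup\limits_{t\in\mathbb R}\ \sup\limits_{P\in\mathcal P}\ \mathbb E_P[(t-G(x,\xi))_+-(t-Y(\xi))_+]\le\tau,\end{array}\tag{1.1}$$

where $X\subset\mathbb R^n$, $\xi$ is a random vector with values in $\Xi\subset\mathbb R^m$, $\tau\ge0$ is a tolerance, and

$$\mathcal P:=\{P:\mathbb E_P[\varphi(\xi)]\le0\},\qquad \varphi:\Xi\to\mathbb R^l .$$

For $\tau=0$, the outcome $G(x,\xi)$ must dominate the benchmark $Y(\xi)$ in second order under every distribution in $\mathcal P$. Optimization under dominance constraints goes back to Dentcheva and Ruszczyński [3], as does the robust version [4].

Guo, Xu and Zhang [11] solve (1.1) with $\tau>0$ by restricting $\mathcal P$ to a finite set $\Xi^N=\{\xi^1,\dots,\xi^N\}$. Write $y_i:=Y(\xi^i)$, $T^N:=\{y_1,\dots,y_N\}$ and

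$$H_i(z,t):=(t-z_i)_+-(t-y_i)_+,\qquad \mathcal P_N:=\Big\{p\in\Delta_N:\sum_i p_i\varphi(\xi^i)\le0\Big\},$$

where $\Delta_N$ is the probability simplex. The discretized constraint requires the vector of outcomes $z_i=G(x,\xi^i)$ to lie in the polyhedron

$$\mathcal Z(\tau):=\Big\{z\in\mathbb R^N:\sum_i p_iH_i(z,t)\le\tau,\ \forall p\in\mathcal P_N,\ t\in T^N\Big\}.\tag{1.2}$$

Dualizing in $p$ gives one constraint for each pair of a scenario and a threshold [11, (4.33)]. The resulting $N^2$ constraints are handled in [11] by cutting planes.

The same quadratic growth has shaped the literature on the nonrobust problem. The linear program in [3] has order $N^2$ variables and constraints. Luedtke [15] reduces the number of structural constraints to $O(N)$ but keeps $N^2$ nonnegative variables. Rudolf and Ruszczyński [17] and Fábián, Mitra and Roman [5] generate cuts instead. Robust models with Wasserstein ambiguity are treated through approximations by Mei, Liu and Chen [16].

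Quadratic size is not inherent in dominance itself. For a single distribution with equal probabilities and $\tau=0$, the admissible outcomes form the sum of $\mathbb R^N_+$ and the convex hull of the permutations of $y$. The sorting network construction of Goemans [9], as extended by Kaibel and Pashkovich [12], describes this set with $O(N\log N)$ inequalities.

This raises the question of whether auxiliary variables, or cones more expressive than the orthant, can achieve a similar reduction for (1.2). We show that they cannot, and we identify the number of moment conditions at which the obstruction appears. Our results are the following.

- For $l=1$, the set $\mathcal Z(\tau)$ always has a formulation with $2N+1$ linear inequalities (Proposition 2.1). For $l=2$ and any $\tau>0$, there are scenario sets for which every conic formulation has size at least $N^2/16$, in the sense of Definition 2.1. The two conditions concern the mean and variance of a scalar factor (Theorem 3.1). Thus for $\tau>0$ and each fixed $l\ge2$, the reformulation in [11] is optimal in the worst case up to a constant factor.
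- The scenarios in Theorem 3.1 are exponentially close to one another. With three mean conditions, a quadratic bound holds for uniform grids on one fixed support set and for every $\tau\ge0$. For cones of bounded order it persists when an inverse polynomial error is allowed (Theorem 4.1).
- These bounds concern the full set of outcome vectors, that is, reformulations valid for every $G$. For linear formulations, we also prove a bound $N^{2-o(1)}$ for the feasible set in $x$ of a program with affine $G(\cdot,\xi)$ and $n,l=N^{o(1)}$ (Theorem 4.2).

We know of no earlier polynomially superlinear lower bound for robust dominance constraints. The bounds are worst case, and they concern formulation size rather than running time. The case $l=2$, $\tau=0$ remains open.

The proofs start from the factorization principle of Yannakakis [20] and its conic version by Gouveia, Parrilo and Thomas [10]. Our criterion refines the fooling set method (see [8]) and the bounds on semidefinite rank obtained from triangular submatrices (see [7, 14]). Fawzi [6], Averkov [1] and Saunderson [18] use zero patterns to rule out formulations over products of small cones, and Shitov [19] uses widely separated scales to bound linear formulations. The criterion here counts each semidefinite block quadratically, which is what allows a bound of order $N^2$ for a polyhedron of dimension $N$.

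We write $[K]:=\{1,\dots,K\}$, $e_j$ for the $j$th unit vector, $\mathbb S^s_+$ for the cone of positive semidefinite $s\times s$ matrices, and $\|\cdot\|_F$ for the Frobenius norm. We assume $\mathcal P_N\ne\emptyset$ throughout.

## 2 Conic formulations of the discretized constraint

In this section we fix the measure of size, give the upper bounds, and prove the criterion behind the quadratic lower bounds.

**Definition 2.1** A *formulation* of a convex set $\mathcal C$ is a representation

$$\mathcal C=\{z:\exists w\text{ such that }A_0(z,w)=0,\ A_j(z,w)\in\mathcal K_j,\ j\in[J]\},$$

where the maps $A_j$ are affine and the $\mathcal K_j$ are nonzero closed convex cones. The *order* $s_j$ of $\mathcal K_j$ is $s$ if $\mathcal K_j=\mathbb S_+^s$, and is the dimension of $\mathcal K_j$ otherwise. The *size* of the formulation is $\sum_{j=1}^Js_j^2$.

Equations and free variables cost nothing, and the coefficients may be arbitrary real numbers. A linear formulation has $\mathcal K_j=\mathbb R_+$ for all $j$, so its size is its number of inequalities.

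A second order cone of dimension $d\ge3$ can be replaced by $d-2$ copies of $\mathbb S^2_+$ through the usual splitting [2]. Consequently, a formulation by linear, second order, semidefinite, and three-dimensional exponential and power cones can be converted into one whose size is at most four times the total dimension of the original cones.

### 2.1 Upper bounds

For fixed $z$ and $p$, the function $t\mapsto\sum_ip_iH_i(z,t)$ is convex between consecutive points of $T^N$. It is nondecreasing to the left of $T^N$ and nonincreasing to the right. Hence $T^N$ may be replaced by $\mathbb R$ in (1.2), as in [3].

By linear programming duality, $z\in\mathcal Z(\tau)$ if and only if for each $t\in T^N$ there is $\lambda_t\in\mathbb R^l_+$ with

$$H_i(z,t)\le\tau+\lambda_t^T\varphi(\xi^i),\qquad\forall i\in[N].\tag{2.3}$$

**Proposition 2.1** *Let $\tau\ge0$.*

*(i) ([11]) $\mathcal Z(\tau)$ has a linear formulation of size at most $2N^2+lN$.*

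*(ii) If $l=1$, it has a linear formulation of size at most $2N+1$.*

**Proof.** Part (i). Each inequality in (2.3) is equivalent to two linear inequalities, and there are at most $lN$ sign constraints.

Part (ii). Only the vertices $p$ of $\mathcal P_N$ matter in (1.2), and each has at most two nonzero components. For such $p$, the sum $\sum_ip_i(t-z_i)_+$ is the largest of $0$, the numbers $p_i(t-z_i)$, and $t-p^Tz$. Each of these must be at most $\tau+\sum_jp_j(t-y_j)_+$ for all real $t$.

The first requirement is vacuous. The second, taken over all vertices, gives at most one constant lower bound $z_i\ge b_i$ for each $i$. The third is $p^T(y-z)\le\tau$, because $\sup_t[t-\sum_jp_j(t-y_j)_+]=p^Ty$. By duality, it holds for all $p\in\mathcal P_N$ exactly when some $\lambda\ge0$ satisfies $y_i-z_i\le\tau+\lambda\varphi(\xi^i)$ for all $i$. ■

**Remark 2.1** All results of this paper remain true if some of the moment inequalities are made equations. In Proposition 2.1 one drops the corresponding sign constraints. In the lower bounds, feasibility is always certified with $\lambda_t\ge0$, and valid inequalities are always derived from distributions with $\mathbb E_P[\varphi(\xi)]=0$.

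### 2.2 A criterion for lower bounds

Given finitely many points $z^a\in\mathcal C$ and affine functions $g_b$ that are nonnegative on $\mathcal C$, we call $M_{ab}:=g_b(z^a)$ a *slack matrix* of $\mathcal C$. The next lemma is the form of the factorization theorem [10, 20] that we need.

**Lemma 2.1** *Let $\mathcal C$ have a formulation with orders $s_1,\dots,s_J$, and put $s_0:=1$. Every slack matrix of $\mathcal C$ is a sum $M=M^0+\dots+M^J$ of entrywise nonnegative matrices, where for each $j$ either*

*(a) $\operatorname{rank}M^j\le s_j$, or*

*(b) $M^j_{ab}=\|U_a^TV_b\|_F^2$ for some $s_j\times s_j$ matrices $U_a,V_b$.*

**Proof.** Let $\Omega$ be the set of feasible pairs $(z,w)$. Let $F_1\times\dots\times F_J$ be the smallest face of $\mathcal K_1\times\dots\times\mathcal K_J$ containing the image of $\Omega$ under $(A_1,\dots,A_J)$. This image is convex, so it meets the relative interior of the face. Replacing each $\mathcal K_j$ by $F_j$ leaves $\Omega$ unchanged.

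Strong conic duality therefore applies to $\sigma_b:=\inf_\Omega g_b(z)\ge0$. It gives $S_{bj}$ in the dual cone of $F_j$, taken within the span of $F_j$, such that

$$g_b(z)=\sigma_b+\sum_{j=1}^J\langle S_{bj},A_j(z,w)\rangle\qquad\text{on }\Omega.$$

Choose $w^a$ with $(z^a,w^a)\in\Omega$, and set $M^0_{ab}:=\sigma_b$ and $M^j_{ab}:=\langle S_{bj},A_j(z^a,w^a)\rangle$. The rank of $M^j$ is at most $\dim\mathcal K_j$. If $\mathcal K_j$ is a semidefinite cone, then $F_j$ is self-dual in its span. Both arguments of the inner product are then positive semidefinite, and taking square roots gives (b). ■

Let $M$ be a square nonnegative matrix with positive diagonal. We call a set $I$ of indices *$W$-dominant* if, for all $\nu\ge2$ and all distinct $a_1,\dots,a_\nu\in I$,

$$M_{a_1a_2}M_{a_2a_3}\cdots M_{a_\nu a_1}\le W^{-\nu}M_{a_1a_1}\cdots M_{a_\nu a_\nu}.\tag{2.4}$$

A subset of $[K]\times[L]$ is a *fibre set* if its elements all have the same first coordinate. It is a *transversal* if their first coordinates are pairwise distinct.

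**Lemma 2.2** *Let $M$ be a slack matrix of $\mathcal C$ with positive diagonal and with rows and columns indexed by $[K]\times[L]$. Put $W:=16(KL)^3$, and let $\bar s\ge1$. Suppose that all fibre sets and all transversals with at most $\bar s+1$ elements are $W$-dominant. Then every formulation of $\mathcal C$ with orders at most $\bar s$ has size at least $KL-1$.*

**Proof.** Put $\Lambda:=KL$ and suppose that $\sum_{j=0}^Js_j^2<\Lambda$. Then $J+1\le\Lambda$, so each index $a$ can be assigned to some $j$ with $M^j_{aa}\ge M_{aa}/\Lambda$.

Some $j$ receives more than $s^2$ indices, where $s:=s_j<\sqrt\Lambda$. These cannot consist of at most $s$ fibre sets with at most $s$ elements each. So they include a set $I$ of $s+1$ indices that is a fibre set or a transversal.

We next construct a matrix $R$ on $I\times I$ of rank at most $s$, and an exponent $e\in\{1,2\}$, such that

$$|R_{ab}|^e\le M_{ab},\qquad |R_{aa}|^e\ge M_{aa}/(\Lambda s).\tag{2.5}$$

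In case (a) of Lemma 2.1, take the restriction of $M^j$ and $e=1$. In case (b), let $u_a,v_a$ be unit left and right singular vectors for the largest singular value of $U_a^TV_a$. Take $R_{ab}:=(U_au_a)^T(V_bv_b)$ and $e=2$. Then $R_{ab}^2\le M^j_{ab}$ and $R_{aa}^2\ge M^j_{aa}/s$, which gives (2.5).

Let $\rho:=(\Lambda s/W)^{1/2}$. Since $s+1\le2\sqrt\Lambda$, we have $(s+1)\rho\le1/2$. Apply (2.4) and (2.5) to each cycle of a permutation of $I$ that moves exactly $\nu$ indices. Its term in $\det R$ has absolute value at most $\rho^\nu\prod_{a\in I}|R_{aa}|$. There are at most $(s+1)^\nu$ such permutations. Hence

$$|\det R|\ge\Big(1-\sum_{\nu\ge2}2^{-\nu}\Big)\prod_{a\in I}|R_{aa}|>0,$$

which contradicts $\operatorname{rank}R\le s$. ■

## 3 Lower bound under mean and variance conditions

We now take $\xi=(\zeta,y)\in\mathbb R^2$ and

$$Y(\xi)=y,\qquad\varphi(\xi)=(\zeta,\ \zeta^2-1).\tag{3.6}$$

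By Remark 2.1, this covers a factor $\zeta$ with known mean and with known or bounded variance.

**Theorem 3.1 (Two moment conditions)** *Let $\tau>0$ and $N\ge8$, and let $Y,\varphi$ be as in (3.6). There is a set $\Xi^N\subset[-2,1]\times[0,\tau]$ of $N$ scenarios for which every formulation of $\mathcal Z(\tau)$ has size at least $N^2/16$. Some $p\in\Delta_N$ satisfies both moment inequalities strictly. For $\tau=1$, the scenarios have rational coordinates with $O(N\log N)$ bits each.*

The right-hand side of (2.3) is now a quadratic polynomial in $\zeta$, one for each threshold. We use two scenarios to determine each polynomial. The remaining scenarios lie near $\zeta=0$ at geometrically decreasing distances, and they record the lower envelope of the polynomials. By raising one polynomial slightly, we can make it leave the envelope at any prescribed scale while all other slacks stay small.

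**Proof of Theorem 3.1.** Multiplying $y$, $z$ and $\tau$ by a common positive factor preserves the problem, so we assume $\tau=1$.

*Step 1: the scenarios.* Let $K:=\lfloor N/4\rfloor\ge2$, $L:=N-2K$ and $W:=16(KL)^3$. Put

$$\eta:=\frac{10^{-4}}K,\qquad\gamma:=\frac{\eta}{400K^2},\qquad B:=\frac{2(W+1)}\gamma,\qquad r_i:=\gamma B^{-i}\quad(i\in[L]).$$

For $k\in[K]$ put

$$\mu_k:=1.2+\frac k{10K},\qquad\beta_k:=\mu_k-\frac1{\mu_k},\qquad\bar t_k:=\frac{\mu_k}{1+\mu_k},\qquad t_k:=\bar t_k-\frac{\eta\beta_k}2 .$$

Then $0<\beta_k<0.54$, $0.5<t_k<0.6$ and $\mu_k-\bar t_k\beta_k=1$. Since $\bar t_{k+1}-\bar t_k\ge1/(53K)$, we also have

$$\beta_{k+1}-\beta_k\ge\frac1{10K},\qquad t_{k+1}-t_k\ge\frac1{60K}.\tag{3.7}$$

The scenarios are of three types:

$$\text{I: }(r_i,t_K),\ i\in[L];\qquad\text{II: }(0.9,t_k),\ k\in[K];\qquad\text{III: }(-\mu_k,t_k),\ k\in[K].$$

Thus $T^N=\{t_1,\dots,t_K\}$. Equal weights on $(r_1,t_K)$ and $(-\mu_1,t_1)$ satisfy both moment inequalities strictly. The bit bound holds because $B$ is an integer bounded by a polynomial in $N$.

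*Step 2: the polynomials.* For $h\in[K]$ and $c\in[0,1]$ define

$$\pi_h(c,\zeta):=c+(\mu_h-c\beta_h)\zeta+(1-c)\zeta^2.$$

This equals $1+\lambda^T\varphi(\xi)$ with $\lambda=(\mu_h-c\beta_h,\,1-c)\ge0$. It vanishes at $\zeta=-\mu_h$ and is nonnegative for $\zeta\ge0$. Its derivative in $c$ is $\chi_h(\zeta):=1-\beta_h\zeta-\zeta^2$. We have $|\chi_h|\le2$ on $[-1.3,0.9]$ and $\frac12\le\chi_h\le1$ on $[0,\gamma]$.

Fix $(k,\theta)\in[K]\times[L]$. Put $u:=\gamma Br_\theta=2(W+1)r_\theta$, so that $u\le\gamma^2\le\eta$. For $h\in[K]$ define

$$c_h:=t_h+\eta\beta_k+u\,\mathbf 1_{\{h=k\}},\qquad Q_h:=\pi_h(c_h,\cdot),\qquad D_h:=Q_h-t_h.$$

We have $|c_h-\bar t_h|\le2\eta$, $|t_h-\bar t_h|\le\eta$ and $\pi_h(\bar t_h,\zeta)=\zeta+\zeta^2+\bar t_h(1-\zeta^2)$. So on $[-1.3,0.9]$, the polynomial $Q_h$ differs from $\zeta+\zeta^2+t_h(1-\zeta^2)$ by at most $5\eta$. By (3.7), for $h\ne h'$ and $\zeta$ in this interval,

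$$\left|\frac{Q_h(\zeta)-Q_{h'}(\zeta)}{t_h-t_{h'}}-(1-\zeta^2)\right|\le0.06.\tag{3.8}$$

In particular, the difference quotient lies in $[0,1]$ at $\zeta=0.9$, and in $[-1,0]$ at every $\zeta\in[-1.3,-1.2]$.

*Step 3: feasible points.* Define $z=z^{(k,\theta)}$ by

$$z^{\rm I}_i:=-\min_{h\in[K]}D_h(r_i),\qquad z^{\rm II}_h:=t_h-Q_h(0.9),\qquad z_h^{\rm III}:=1.$$

We verify (2.3) at $t=t_h$, with $Q_h$ as the right-hand side.

- At the $i$th scenario of type I, the left-hand side is $(t_h-z_i^{\rm I})_+$. This is at most $Q_h(r_i)$ by the definition of $z_i^{\rm I}$ and because $Q_h(r_i)\ge0$.
- At the $h'$th scenario of type II, it is $Q_{h'}(0.9)$ if $h'\le h$, and $(Q_{h'}(0.9)-(t_{h'}-t_h))_+$ if $h'>h$. In both cases it is at most $Q_h(0.9)$, by (3.8) and $Q_h(0.9)\ge0$.
- At the $h'$th scenario of type III, it is $-(t_h-t_{h'})_+$. Since $Q_{h'}(-\mu_{h'})=0$, (3.8) shows that this is at most $Q_h(-\mu_{h'})$.

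Hence $z^{(k,\theta)}\in\mathcal Z(1)$.

*Step 4: valid inequalities.* For $(h,i)\in[K]\times[L]$, give the scenarios $(r_i,t_K)$, $(0.9,t_h)$ and $(-\mu_h,t_h)$ the weights

$$p^{\rm I}=\frac{0.9\mu_h-1}{(\mu_h+r_i)(0.9-r_i)},\quad p^{\rm II}=\frac{1-\mu_hr_i}{(\mu_h+0.9)(0.9-r_i)},\quad p^{\rm III}=\frac{1+0.9r_i}{(\mu_h+r_i)(\mu_h+0.9)}.$$

These weights are positive. By Lagrange interpolation, they form a probability distribution under which $\zeta$ has mean $0$ and second moment $1$. At $t=t_h$ the benchmark terms of all three scenarios vanish. Therefore

$$g_{(h,i)}(z):=\frac{1-p^{\rm I}(t_h-z_i^{\rm I})-p^{\rm II}(t_h-z_h^{\rm II})}{p^{\rm I}r_i}$$

is nonnegative on $\mathcal Z(1)$.

The polynomial $Q_h$ has expectation $1$ under this distribution and vanishes at $-\mu_h$. So $1=p^{\rm I}Q_h(r_i)+p^{\rm II}Q_h(0.9)$, and the slack matrix is

$$M_{(k,\theta),(h,i)}=\frac{D_h(r_i)-\min_{h'}D_{h'}(r_i)}{r_i}.\tag{3.9}$$

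*Step 5: the slack matrix.* Let $D_h^0$ be the polynomial $D_h$ with $u$ replaced by $0$. Then $D_h=D_h^0$ for $h\ne k$, and $D_k=D_k^0+u\chi_k$. Since $\mu_h-t_h\beta_h=1+\eta\beta_h^2/2$, expanding gives

$$D_h^0(r)-D_k^0(r)=\frac\eta2(\beta_h-\beta_k)^2r+(t_k-t_h)r^2.$$

For $h\ne k$, the coefficient of $r$ is at least $2\gamma$ by (3.7). Hence

$$\gamma r\le D_h^0(r)-D_k^0(r)\le r\qquad(h\ne k,\ 0<r\le\gamma).\tag{3.10}$$

This yields three properties of (3.9).

(a) *If $h\ne k$, then $M_{(k,\theta),(h,i)}\le1$.* Indeed, every $D_{h'}(r_i)$ is at least $D_k^0(r_i)$, so the upper bound in (3.10) applies.

(b) *If $i<\theta$, then $M_{(k,\theta),(k,i)}=0$.* Indeed, $u\chi_k(r_i)\le u=\gamma Br_\theta\le\gamma r_i$, so $D_k(r_i)$ is the minimum in (3.9).

(c) *$M_{(k,\theta),(k,\theta)}\ge W$.* Indeed, for any $h\ne k$ we have $D_k(r_\theta)-D_h(r_\theta)\ge u/2-r_\theta=Wr_\theta$.

By (a) and (c), every transversal is $W$-dominant. A cycle in a fibre set has a step at which the second coordinate decreases, so its product is zero by (b). Lemma 2.2 therefore applies for every $\bar s$, and every formulation has size at least

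$$KL-1\ge\frac{N(N-3)}8-1\ge\frac{N^2}{16}.$$

■

**Corollary 3.1** *Fix $\tau>0$ and $l\ge1$. Over all instances with $N$ scenarios and $l$ moment conditions, the largest value of the minimum size of a formulation of $\mathcal Z(\tau)$ is at most $2N+1$ if $l=1$, and is $\Theta(N^2)$ if $l\ge2$. For the instances in Theorem 3.1, every formulation by linear, second order, semidefinite, exponential and power cones has total dimension at least $N^2/64$.*

**Proof.** Combine Proposition 2.1 with Theorem 3.1, repeating a moment condition if $l>2$. The last assertion follows from the conversion described after Definition 2.1. ■

**Remark 3.1** The proof uses only the points $z^{(k,\theta)}$ and the inequalities $g_{(h,i)}\ge0$. It therefore also applies to the feasible set of the discretized program with $n=N$, $G(x,\xi^i)=x_i$ and $X$ any box containing these points. Treating $\zeta^2$ as a separate coordinate of $\xi$ gives the same bound for two mean conditions.

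## 4 Lower bounds under mean conditions

Theorem 3.1 uses a positive tolerance, scenarios at very different scales, and as many decision variables as scenarios. In this section we show that additional moment conditions allow us to remove the first two features together, and the third separately.

### 4.1 An embedding lemma

Let $q,K,L\ge1$, let $\psi_1,\dots,\psi_L\in\Delta_q$ be distinct, and put $t_k:=1+(k-1)/K$ for $k\in[K]$. We take $\xi\in\mathbb R^{q+2}$. The moment function $\varphi(\xi)$ consists of the first $q+1$ coordinates, and $Y(\xi)$ is the last coordinate. The $N=L+qK+1$ scenarios are

$$\text{I: }(\psi_i,0,1),\ i\in[L];\qquad\text{II: }(-e_j,1,t_k),\ k\in[K],\ j\in[q];\qquad\text{III: }(0,-2,0).\tag{4.11}$$

The moment inequalities hold strictly for the distribution with mass $1/(2q)$ on each $(-e_j,1,t_1)$ and mass $1/2$ on the last scenario.

For $\alpha_1,\dots,\alpha_K\in\mathbb R^q$ and $d\in\mathbb R^L$, put $v_{kj}:=\frac32\tau+\frac12t_k-\alpha_{kj}$ and define $z(\alpha,d)$ by

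$$z^{\rm I}_i:=1-\tau-d_i,\qquad z^{\rm II}_{kj}:=t_k-v_{kj},\qquad z^{\rm III}:=2.$$

**Lemma 4.1** *Let $\tau\ge0$.*

*(i) Suppose that all entries of $\alpha$ and $d$ lie in $[0,1/(2K)]$ and that $d_i\le\psi_i^T\alpha_k$ for all $i,k$. Then $z(\alpha,d)\in\mathcal Z(\tau)$.*

*(ii) There are affine functions $g_{ki}$ such that $g_{ki}\ge-\frac52\epsilon$ on $\mathcal Z(\tau+\epsilon)$ for every $\epsilon\ge0$, and*

$$g_{ki}(z(\alpha,d))=\psi_i^T\alpha_k-d_i\qquad\text{for all }\alpha,d.$$

**Proof.** Part (i). We have $T^N=\{0,t_1,\dots,t_K\}$. The bounds on $\alpha$ give

$$v_{kj}\ge0,\qquad 0\le v_{hj}-v_{kj}\le t_h-t_k\quad(h>k).\tag{4.12}$$

At $t=t_k$ choose $\lambda_t=(\alpha_k,(t_k+\tau)/2)$. For the three types of scenario, the right-hand side of (2.3) is $\tau+\psi_i^T\alpha_k$, $v_{kj}$ and $-t_k$. The left-hand side is $\tau+d_i$ for type I and $-t_k$ for type III. At $(-e_j,1,t_h)$ it is $v_{hj}$ if $h\le k$, and $(v_{hj}-(t_h-t_k))_+$ if $h>k$. So (2.3) follows from the hypothesis and (4.12).

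At $t=0$ choose $\lambda_t=(0,\tau/2)$. The right-hand sides are $\tau$, $\frac32\tau$ and $0$. The left-hand sides are $(\tau+d_i-1)_+$, $(v_{kj}-t_k)_+$ and $0$, so (2.3) holds again.

Part (ii). Put mass $\frac25$ on $(\psi_i,0,1)$, mass $\frac25\psi_{ij}$ on $(-e_j,1,t_k)$ for each $j$, and mass $\frac15$ on $(0,-2,0)$. This distribution satisfies $\mathbb E[\varphi(\xi)]=0$. In the corresponding constraint at $t=t_k$, bound the positive parts of the outcome terms below by their arguments for types I and II, and by zero for type III. This shows that

$$g_{ki}(z):=\tfrac52\tau-(1-z_i^{\rm I})-\sum_j\psi_{ij}(t_k-z^{\rm II}_{kj})+\tfrac12t_k$$

is at least $-\frac52\epsilon$ on $\mathcal Z(\tau+\epsilon)$. Substituting $z(\alpha,d)$ and using $\sum_j\psi_{ij}=1$ gives the stated value. ■

### 4.2 Uniform grids and approximate formulations

Let $\Xi\subset\mathbb R^4$ be the union of the point $(0,0,-2,0)$ and the three segments

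$$\{(s,1-s,0,1):s\in[0,1]\},\quad\{(-1,0,1,t):t\in[1,2]\},\quad\{(0,-1,1,t):t\in[1,2]\}.$$

Let $\varphi(\xi)=(\xi_1,\xi_2,\xi_3)$ and $Y(\xi)=\xi_4$. Take (4.11) with $q=2$, $L=K$ and $\psi_i=(i/K,1-i/K)$. This places $K$ equally spaced points on each segment, and $N=3K+1$. The grids converge to $\Xi$ in the Hausdorff distance, so they discretize a single ambiguity set that does not depend on $N$.

**Theorem 4.1 (Three mean conditions)** *For these grids and every $\tau\ge0$, the following hold.*

*(i) Every formulation of $\mathcal Z(\tau)$ has size at least $(N-1)^2/9-1$.*

*(ii) Let $\bar s\ge1$ and $0\le\epsilon\le N^{-7\bar s-9}$. The same bound holds for every formulation with orders at most $\bar s$ of any convex set $\mathcal C$ with $\mathcal Z(\tau)\subseteq\mathcal C\subseteq\mathcal Z(\tau+\epsilon)$.*

Linear formulations have $\bar s=1$, and second order cone formulations can be converted to have $\bar s=2$. So in both cases an error of $N^{-23}$ does not permit subquadratic size.

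**Proof of Theorem 4.1.** Part (i) is the case $\epsilon=0$ of part (ii), since $\bar s$ is then arbitrary.

Put $\kappa:=1/(4K^2)$. For $(k,\theta)\in[K]^2$ let

$$\alpha_k:=\kappa(2K-\theta+1,\ K-\theta+1),\qquad\alpha_h:=\kappa(K,K)\quad(h\ne k),$$

and $d_i:=\kappa\min\{K,\,K+i-\theta+1\}$. Then $\psi_i^T\alpha_k=\kappa(K+i-\theta+1)$, and all entries lie in $[0,1/(2K)]$. By Lemma 4.1 (i), the point $z^{(k,\theta)}:=z(\alpha,d)$ belongs to $\mathcal C$.

The functions $(g_{hi}+\frac52\epsilon)/\kappa$ are nonnegative on $\mathcal C$. With $\delta:=10K^2\epsilon$, they give the slack matrix

$$M_{(k,\theta),(h,i)}=\delta+\begin{cases}(i-\theta+1)_+,&h=k,\\(\theta-1-i)_+,&h\ne k.\end{cases}$$

Its diagonal entries are at least $1$, and all its entries are at most $N$.

A cycle in a fibre set has a step at which the second coordinate decreases. A cycle in a transversal has a step at which it does not decrease. In both cases the entry at that step equals $\delta$. For a cycle of length $\nu\le\bar s+1$ we have $\delta\le N^3\epsilon\le N^{1-7\nu}$. The product along the cycle is therefore at most

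$$\delta N^{\nu-1}\le N^{-6\nu}\le(16K^6)^{-\nu}.$$

Lemma 2.2 gives the bound $K^2-1$. ■

### 4.3 Programs with few decision variables

When $n$ is much smaller than $N$, the feasible set in $x$ could be simpler than $\mathcal Z(\tau)$. To show that it need not be much simpler, we combine Lemma 4.1 with a result of Kwan, Sauermann and Zhao [13, proof of Theorem 3.1].

For $r\ge4$, let $E$ be the set of multiples of $\lceil\sqrt r\,\rceil$ in $\{0,\dots,r\}$, and put

$$M^*_{ab}:=\prod_{c\in E}(a^Tb-c)^2,\qquad a,b\in\{0,1\}^r.$$

They prove that any representation of $M^*$ as a sum of nonnegative rank one matrices has at least $2^{r-O(\sqrt r\log r)}$ terms.

**Theorem 4.2 (Few decision variables)** *Let $\tau\ge0$. There is a sequence of instances with $N\to\infty$, $n=N^{o(1)}$ decision variables, $l=N^{o(1)}$ mean conditions and $G(\cdot,\xi)$ affine, for which every linear formulation of*

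$$\mathcal F:=\{x\in[0,1]^n:(G(x,\xi^i))_{i\in[N]}\in\mathcal Z(\tau)\}$$

*has at least $N^{2-o(1)}$ inequalities.*

**Proof.** Let $r$ be even. Write $b=(k,i)$ with $k,i\in\{0,1\}^{r/2}$, and identify this cube with $[K]=[L]$, where $K=L=2^{r/2}$.

Let $x(a)\in\{0,1\}^n$ and $\omega(i)\in\{0,1\}^q$ list the multilinear monomials of degree at most $2|E|$ in $a$ and in $i$, including the constant monomial. Since $|E|\le\sqrt r+1$, both $n$ and $q$ are at most $(r+1)^{2|E|}=2^{o(r)}$. Expanding the product gives $q\times n$ matrices $C_k$ with

$$M^*_{a,(k,i)}=\omega(i)^TC_k\,x(a).$$

Use (4.11) with the distinct vectors $\psi_i:=\omega(i)/\|\omega(i)\|_1$. Put

$$\alpha_k(x):=\frac1{4K}(1,\dots,1)^T+\kappa C_kx,\qquad d_i:=\frac1{4K},$$

where $\kappa>0$ is so small that all entries of $\alpha(x)$ lie in $[0,1/(2K)]$ for $x\in[0,1]^n$. Define $G(x,\cdot)$ on the scenarios to be $z(\alpha(x),d)$, which is affine in $x$. Then

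$$\psi_i^T\alpha_k(x(a))-d_i=\frac{\kappa\,M^*_{a,(k,i)}}{\|\omega(i)\|_1}\ge0.$$

By Lemma 4.1, each $x(a)$ lies in $\mathcal F$, and $M^*$ is a slack matrix of $\mathcal F$ after a positive scaling of its columns.

By Lemma 2.1, a linear formulation with $J$ inequalities writes $M^*$ as a sum of $J+1$ nonnegative matrices of rank at most one. Hence $J\ge2^{r-o(r)}$. Since $N=(q+1)2^{r/2}+1=2^{r/2+o(r)}$ and $l=q+1$, the assertion follows. ■
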